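# ASYMPTOTIC BOUNDS FOR THE NUMBER OF TRIANGULATIONS OF THE 0-1 CUBE, WITH APPLICATIONS TO CONVEX EXTENSIONS AND HYPERDETERMINANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function $f:\{0,1\}^n\to\mathbb R$ extends to $[0,1]^n$ by affine interpolation on any triangulation with vertices in $\{0,1\}^n$. In §2 we recall that the least number of triangulations needed to extend every $f$ convexly is the number $R_n$ of regular triangulations of the cube. In §3 we prove that
$$\ln R_n=2^n\big(n\ln n-(1+\ln 2)\,n+O(\ln^2 n)\big).$$
In §4 we show that the number $T_n$ of all triangulations with vertices in $\{0,1\}^n$ satisfies $6\,n!/n^4\le\log_2T_n\le n\cdot n!+n^2$ for $n\ge2$. In §5 we show that the supermodular functions alone need $R_n^{1-o(1)}$ triangulations, whereas the submodular functions need one. In §6 we prove that the estimate for $R_n$ also holds for the number of monomials of the hyperdeterminant of format $2\times\dots\times2$, and for the number of vertices of its Newton polytope.

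## 1. INTRODUCTION

Let $C_n=\{0,1\}^n$. Throughout, triangulations of $[0,1]^n$ have their vertices in $C_n$. Given such a triangulation $\mathcal D$ and a function $f:C_n\to\mathbb R$, Singer [16] calls *tight extension* the function $\bar f^{\mathcal D}$ on $[0,1]^n$ which agrees with $f$ on $C_n$ and is affine on each simplex of $\mathcal D$. When $\bar f^{\mathcal D}$ is convex, minimizing $f$ becomes a convex problem.

For the standard triangulation, $\bar f^{\mathcal D}$ is the extension of Lovász [11], which is convex exactly when $f$ is submodular. Singer observed that the other triangulation of the square plays the same role for supermodular functions. He conjectured that no triangulation of the 3-cube does so ([16], end of §3). This leads to three questions. How many triangulations are there? How many are needed to extend every function convexly? How many are needed for the supermodular functions?

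We denote the three answers by $T_n$, $R_n$ and $S_n$. The number $R_n$ counts the regular triangulations of the cube, or equivalently the vertices of its secondary polytope [6]. It also counts the shapes of generic fitness landscapes on $n$ biallelic loci [2].

We have $R_3=T_3=74$, and De Loera [4] found a non-regular triangulation of the 4-cube. Huggins, Sturmfels, Yu and Yuster [7] computed $R_4=87\,959\,448$, and Pournin [14] computed $T_4=92\,487\,256$. The case $n=5$ is described as out of reach of enumeration in [8]. Asymptotic estimates exist for planar grids [9], for products of two simplices [15], and for special configurations in fixed dimension [13]. We know of no earlier determination of the growth of $\ln R_n$ or $\ln\ln T_n$.

In §2 we collect the tools, together with the standard upper bound for $R_n$ obtained by counting integer vectors. In §3 we shall prove that this bound is nearly attained:
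$$R_n^{1/2^n}=\frac{n!}{2^n}\,e^{O(\ln^2n)}.\tag{1.1}$$
The main step is to construct one function whose convex envelope has almost $n!$ pieces with exactly $n+2$ vertices each, spread almost evenly over $C_n$.

In §4 we shall determine $\ln T_n$ up to a factor polynomial in $n$. It follows that $R_n/T_n\to0$, although more than 95% of the triangulations of the 4-cube are regular.

In §5 we shall prove that $\ln S_n\sim\ln R_n\sim 2^nn\ln n$. Singer's conjecture is the statement $S_3>1$, and we verify it as well.

In §6 we shall prove (1.1) for the number of monomials, and for the number of extreme monomials, of the hyperdeterminant of format $2\times\dots\times2$. For $n=4$ these numbers are $2\,894\,276$ and $25\,448$ [7].

Several ingredients are taken from earlier work. Counting by fixing one point at a time is used in [1] and [13]. Retriangulating many cells independently is used in [12]. The simplices of §§4 and 5 are those of Stanley [17] and Lam and Postnikov [10], and joining them to a segment is an instance of the Cayley trick [15]. A loss of the same order as in (1.1) occurs in the bound of Castillo and Ferroni [3] for the number of facets of 0-1 polytopes.

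We identify $x\in C_n$ with the set $\{i\mid x_i=1\}$, so that $|x|=\sum_ix_i$. A function $f$ is *supermodular* if $f(x\cup y)+f(x\cap y)\ge f(x)+f(y)$ for all $x,y$. We write $\langle f,g\rangle=\sum_{x\in C_n}f(x)g(x)$. All asymptotic statements refer to $n\to\infty$, and the implied constants are absolute.

## 2. CONVEX TIGHT EXTENSIONS AND CIRCUITS

**Definition 2.1.** a) Let $A\subseteq C_n$ and $f:A\to\mathbb R$. A *cell* of $f$ is a non-empty set $\{x\in A\mid\Psi(x)=f(x)\}$, where $\Psi$ is affine and $\Psi\le f$ on $A$.

b) A *circuit* is a minimal affinely dependent set $Z\subseteq C_n$. Its affine dependence is unique up to a factor and is non-zero at every point of $Z$. We fix a rational such dependence $c_Z$, and put $c_Z(f)=\sum_{x\in Z}c_Z(x)f(x)$.

c) A function $f:C_n\to\mathbb R$ is *generic* if $c_Z(f)\ne0$ for every circuit $Z$.

We use the following standard facts ([5], Chapter 2). The convex hulls of the cells of $f:C_n\to\mathbb R$ form a polyhedral subdivision of the cube. If $f$ is generic, this subdivision is a triangulation $\mathcal D(f)$, and the triangulations obtained in this way are the *regular* ones. For any $f$, the triangulation of a generic function sufficiently close to $f$ refines the subdivision of $f$.

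Following [6], for a triangulation $\mathcal D$ let $\varphi_{\mathcal D}(x)$ be the sum of $n!\operatorname{vol}D$ over the $n$-simplices $D$ of $\mathcal D$ with vertex $x$. These numbers are non-negative integers with sum $(n+1)!$, and
$$\langle f,\varphi_{\mathcal D}\rangle=(n+1)!\int_{[0,1]^n}\bar f^{\mathcal D}.\tag{2.1}$$
The next lemma and its corollary are well known.

**Lemma 2.1.** *Let $f$ be generic and $\mathcal D\ne\mathcal D(f)$. Then $\bar f^{\mathcal D(f)}$ is convex, $\bar f^{\mathcal D}$ is not convex, and $\langle f,\varphi_{\mathcal D}\rangle>\langle f,\varphi_{\mathcal D(f)}\rangle$.*

*Proof.* The function $\bar f^{\mathcal D(f)}$ is the supremum of the affine minorants of $f$. It is therefore convex, it lies below every tight extension, and it lies above every convex extension. If $\bar f^{\mathcal D}$ were equal to it, a minorant touching at the barycentre of a simplex of $\mathcal D$ would touch at all vertices of that simplex. This would force $\mathcal D=\mathcal D(f)$. Hence $\bar f^{\mathcal D}$ is not convex, and (2.1) gives the inequality. ∎

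**Corollary 2.1.** a) *The number $R_n$ of regular triangulations is the least size of a family of triangulations such that every $f$ has a convex tight extension on some member of the family.*

b) *We have*
$$R_n\le\binom{(n+1)!+2^n}{2^n}\le\Big(\frac{2e\,(n+1)!}{2^n}\Big)^{2^n}.\tag{2.2}$$

*Proof.* a) By Lemma 2.1, every regular triangulation is needed. They suffice because generic functions are dense and convexity passes to limits.

b) By Lemma 2.1, distinct regular triangulations have distinct vectors $\varphi_{\mathcal D}$. The binomial coefficient counts the non-negative integer vectors with $2^n$ entries and sum at most $(n+1)!$. ∎

**Lemma 2.2.** a) *If $B$ is a cell of $f_0$ and $Z$ is a cell of $f_1|_B$, then $Z$ is a cell of $f_0+\varepsilon f_1$ for all small $\varepsilon>0$.*

b) *If a cell of $f$ has exactly one affine dependence, up to a factor, then the support of this dependence is a circuit and a cell of $f$.*

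c) *Let the circuit $Z$ be a cell of $f:C_n\to\mathbb R$. For generic $g$ in some neighbourhood of $f$, the triangulation $\mathcal D(g)$ determines the sign of $c_Z(g)$.*

*Proof.* a) If $\Psi_0$ and $\Psi_1$ define the two cells, use $\Psi_0+\varepsilon\Psi_1$.

b) Consider the function on the cell which is $0$ on the support and $1$ elsewhere. It is annihilated by the dependence, so it is affine. Subtract a small multiple of it from the minorant defining the cell.

c) Let $Z^+$ and $Z^-$ be the sets where $c_Z$ is positive and negative. Suppose that $c_Z(g)>0$, and take $z\in Z^+$. Since $Z\setminus\{z\}$ is affinely independent, a small change of the minorant defining $Z$ gives an affine $\Psi$ equal to $g$ on $Z\setminus\{z\}$. We still have $\Psi<g$ outside $Z$, and $g(z)-\Psi(z)=c_Z(g)/c_Z(z)>0$. Hence $Z^-$ spans a face of $\mathcal D(g)$.

Similarly, $Z^+$ spans a face if $c_Z(g)<0$. These two simplices cannot both be faces, because their relative interiors meet. ∎

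**Lemma 2.3.** *Let $\mathcal Z$ be a family of circuits which are cells of $f:C_n\to\mathbb R$. Order $C_n$ linearly, and let $\mu(v)$ be the number of members of $\mathcal Z$ whose last point is $v$. Then every neighbourhood of $f$ contains $\prod_v(1+\mu(v))$ generic functions $g$ for which the sign vectors $(\operatorname{sgn}c_Z(g))_{Z\in\mathcal Z}$ are pairwise different, and so are the triangulations $\mathcal D(g)$.*

*Proof.* We choose values $\xi(v)$ in the given order, keeping them linearly independent over $\mathbb Q$. When $v$ is reached, each $Z\in\mathcal Z$ with last point $v$ determines the value of $\xi(v)$ for which $c_Z(\xi)=0$. These $\mu(v)$ values are rational linear forms, with different supports, in the earlier values. So they are distinct and cut $\mathbb R$ into $1+\mu(v)$ open intervals. We choose one admissible value from each interval and continue with each choice.

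This produces $\prod_v(1+\mu(v))$ generic functions $\xi$. If two of them first differ at $v$, they give opposite signs to some $c_Z$ whose circuit has last point $v$. Since $c_Z(f)=0$ for $Z\in\mathcal Z$, the functions $g=f+\varepsilon\xi$ have the same sign vectors as the functions $\xi$. They are generic for small $\varepsilon>0$, and Lemma 2.2 c) applies. ∎

## 3. THE NUMBER OF REGULAR TRIANGULATIONS

In this section $n$ is large. Our cells will consist of a maximal chain in a face of codimension $O(\ln n)$, together with $O(\ln n)$ further points, which we call apexes. The apexes must give different weights to consecutive steps of the chain, so we start with a 0-1 system whose solution contains the powers of 2.

Put $q=\lceil\log_2n\rceil+1$ and $s=3q-1$. Let $J$ be the set of the $3q$ symbols $\alpha_t,\beta_t,\gamma_t$ $(0\le t<q)$. Let $E_1,\dots,E_s$ be the sets
$$\{\alpha_t,\gamma_t\},\quad\{\beta_t,\gamma_t\}\quad(0\le t<q),\qquad\{\alpha_t,\beta_t,\gamma_{t+1}\}\quad(0\le t<q-1),$$
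numbered so that the two which contain $\alpha_0$ come last. The solutions of the system $\sum_{j\in E_i}z_j=0$ $(1\le i\le s)$ are exactly the multiples of $\lambda$, where
$$\lambda_{\alpha_t}=\lambda_{\beta_t}=2^t,\qquad\lambda_{\gamma_t}=-2^t.\tag{3.1}$$
Put $b_j=\{i\mid j\in E_i\}$. The $s+1$ vectors $b_j$ span $\mathbb R^s$, and their only linear dependence is $\lambda$. In particular they are distinct and non-zero. Let $\Lambda=\sum_j\lambda_j=2^q-1$, so that $\Lambda>n$.

Put $r=\lceil2\log_2n\rceil$. Split the coordinates into $W=\{1,\dots,n-2rs\}$ and $U=U_1\cup\dots\cup U_s$, where each $U_i$ consists of two halves $U_i^0,U_i^1$ of size $r$. A *transversal* is a set $Y=\{y_1,\dots,y_s\}$ with $y_i\in U_i$. Its *code* is
$$\theta(Y)=\sum\{2^{i-1}\mid i\le s-2,\ y_i\in U_i^1\}.$$

**Definition 3.1.** For a transversal $Y$ and $j\in J$, the *apex* $a(Y,j)\in C_n$ of type $j$ is defined as follows. Its intersection with $U$ is $U\setminus\{y_i\mid i\notin b_j\}$. If $j=\alpha_t$, its intersection with $W$ consists of the numbers whose binary expansion contains $2^t$. For the other types, its intersection with $W$ is empty.

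An apex determines its type, since it contains $U_i$ exactly when $i\in b_j$. An apex $a(Y,\alpha_0)$ also determines $y_1,\dots,y_{s-2}$, and hence $\theta(Y)$. We may therefore define
$$f_0(x)=\begin{cases}-|b_j|&\text{if $x$ is an apex of type $j$,}\\0&\text{otherwise,}\end{cases}\qquad
f_1(x)=\begin{cases}-\theta(Y)&\text{if }x=a(Y,\alpha_0),\\0&\text{if $x$ is another apex,}\\-\binom{|x|}2&\text{otherwise.}\end{cases}$$
Let $f=f_0+\varepsilon f_1$, where $\varepsilon>0$ is small enough for all applications of Lemma 2.2 a) below.

Put $m=n-s$. Give each coordinate a *label*: $d(k)=k$ for $k\in W$, and $d(k)=\Lambda$ for $k\in U$. For an ordering $\pi=(k_1,\dots,k_m)$ of the complement of a transversal, put
$$w(\pi)=\sum_{i=1}^m(i-1)\,d(k_i).$$
Since $n\le2^{q-1}$, we have
$$0\le w(\pi)<2^qn^2/2\le2^{s-2}.\tag{3.5}$$

**Lemma 3.1.** *Let $Y$ be a transversal, and let $\pi=(k_1,\dots,k_m)$ be an ordering of its complement, with initial segments $X_0=\emptyset,X_1,\dots,X_m$. Suppose that $w(\pi)=\theta(Y)$, and that in $\pi$ each element of $U$ is immediately preceded by an element of $W$. Then*
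$$Z(\pi)=\{X_0,\dots,X_m\}\cup\{a(Y,j)\mid j\in J\}$$
*is a circuit with $n+2$ points and a cell of $f$.*

*Proof.* Write $a_j=a(Y,j)$. For every transversal $Y'$ we have
$$|a(Y',j)\cap Y|=|b_j|+|\{i\notin b_j\mid y_i'\ne y_i\}|\ge|b_j|\ge1,\tag{3.6}$$
and the first inequality is an equality exactly when $a(Y',j)=a_j$. So the affine function $-|x\cap Y|$ is a minorant of $f_0$. Its cell is $B=F\cup\{a_j\mid j\in J\}$, where $F=\{x\mid x\cap Y=\emptyset\}$. By (3.6), $F$ contains no apex.

Let $\Phi(x)=-\sum_i(i-1)x_{k_i}$. This is the greedy linear function of the submodular function $-\binom{|x|}2$ for the ordering $\pi$. On $F$ we have $\Phi\le f_1$, with equality exactly at $X_0,\dots,X_m$.

By (3.1) and Definition 3.1, the vector $\sum_j\lambda_ja_j$ has entry $0$ on $Y$ and entry $d(k)$ at each $k\notin Y$. Therefore
$$\sum_j\lambda_j\big(f_1(a_j)-\Phi(a_j)\big)=-\theta(Y)+w(\pi)=0.$$
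Since $\lambda$ is the only dependence of the $b_j$, there are real numbers $c_1,\dots,c_s$ with $\sum_{i\in b_j}c_i=f_1(a_j)-\Phi(a_j)$ for all $j$. The function $\Phi+\sum_ic_ix_{y_i}$ shows that $Z(\pi)$ is a cell of $f_1|_B$. By Lemma 2.2 a), it is a cell of $f$.

The set $Z(\pi)$ has $(m+1)+(s+1)=n+2$ points. It spans $\mathbb R^n$ affinely, because the $X_i$ span $F$ and the $b_j$ span $\mathbb R^s$. So it has exactly one affine dependence. With $d_0=\Lambda$, $d_i=d(k_i)$ for $1\le i\le m$, and $d_{m+1}=0$, this dependence is
$$\sum_j\lambda_j\,(1,a_j)=\sum_{i=0}^m(d_i-d_{i+1})\,(1,X_i).$$
The labels on $W$ are distinct and lie strictly between $0$ and $\Lambda$. By the hypothesis on $\pi$, no coefficient vanishes. ∎

It remains to order $C_n$ so that almost every point is the last point of many of these circuits.

**Proposition 3.1.** *For large $n$, the function $f$ has a family $\mathcal Z$ of cells which are circuits with $n+2$ points, and $C_n$ has a linear order, such that*
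$$\prod_v(1+\mu(v))\ge\Big(\frac{n!}{2^n}\,n^{-3\log_2n-O(1)}\Big)^{2^n}.\tag{3.7}$$

*Proof.* Let $\mathcal Z$ consist of the circuits of Lemma 3.1. Put $p=\lceil4\ln n\rceil$. Let $\kappa(x)$ be the least $i\le p$ with $2i-1\in x$ and $2i\notin x$, and let $\kappa(x)=\infty$ if there is no such $i$. Order $C_n$ by listing first the apexes, and then the other points by non-increasing $\kappa$.

Call $v\in C_n$ *typical* if $n/4\le|v|\le3n/4$, if $\kappa(v)\le p$, and if $v$ misses at least one element of each half $U_i^0,U_i^1$. The proportion of other points is at most
$$2e^{-n/8}+(3/4)^p+2s\,2^{-r}\le2/n.$$

Fix a typical $v$, put $i=\kappa(v)$, and fix a transversal $Y_0$ disjoint from $v$. Call an ordering of the complement of a transversal *adapted* if it satisfies the following conditions.

(i) The set $v$ is an initial segment, its last element is $2i-1$, and the next element is $2i$.

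(ii) For each $i'<i$, the element $2i'$ precedes $2i'-1$.

(iii) Each element of $U$ is immediately preceded by an element of $W$.

By (i) and (ii), every initial segment other than $v$ has $\kappa>i$.

We count the adapted orderings of the complement of $Y_0$. Let $v$ have $w_1$ elements in $W$ and $u_1$ in $U$. Let $w_2,u_2$ be the corresponding numbers for the complement of $v\cup Y_0$.

First order $W$. If $v$ separates a pair $\{2i'-1,2i'\}$ with $i'<i$, then it contains $2i'$, so (ii) holds automatically for that pair. Each other pair with $i'<i$ costs a factor 2. This gives at least $2^{-p}(w_1-1)!\,(w_2-1)!$ orderings of $W$.

Next insert the elements of $U\setminus Y_0$, each immediately after a different element of $W$ on its own side of $v$, and none after $2i-1$. This can be done in at least $(w_1-u_1)^{u_1}(w_2-u_2)^{u_2}$ ways. For $w\ge n/5$ and $u=O(\ln^2n)$, with $w\le n$, we have
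$$(w-1)!\,(w-u)^u\ge\frac{(w+u)!}{w}\Big(\frac{w-u}{w+u}\Big)^u\ge\frac{(w+u)!}{2n}.$$
So the number of adapted orderings of the complement of $Y_0$ is at least
$$\frac{|v|!\,(m-|v|)!}{2^{p+2}n^2}\ge\frac{m!}{2^{m+p+2}n^2}.\tag{3.8}$$

Since $v$ is typical, for each integer $\theta$ with $0\le\theta<2^{s-2}$ we can choose a transversal $Y^\theta$ disjoint from $v$ with code $\theta$. Choose also a permutation $\rho_\theta$ of $U\setminus v$ carrying $Y_0$ to $Y^\theta$, and extend it by the identity.

Let $\pi$ be one of the orderings just counted, and put $\theta=w(\pi)$, which is allowed by (3.5). The ordering $\rho_\theta\pi$ is adapted and has the same sequence of labels as $\pi$. So Lemma 3.1 applies to it with $Y=Y^\theta$, and $v$ is the last point of $Z(\rho_\theta\pi)$. The points of this circuit which are not apexes determine $\rho_\theta\pi$, hence $\theta$, and hence $\pi$.

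Thus (3.8) is a lower bound for $\mu(v)$. Since $m!\ge n!\,n^{-s}$ and $s\le3\log_2n+5$, we get
$$\mu(v)\ge\frac{n!}{2^n}\,n^{-3\log_2n-O(1)}.$$
There are at least $(1-2/n)2^n$ typical points, and $(n!)^{2/n}\le n^2$. This proves (3.7). ∎

**Theorem 3.1.** *For large $n$,*
$$\frac{n!}{2^n}\,n^{-3\log_2n-O(1)}\le R_n^{1/2^n}\le\frac{2e\,(n+1)!}{2^n}.$$
*In particular, $\ln R_n=2^n\big(n\ln n-(1+\ln2)n+O(\ln^2n)\big)$.*

*Proof.* Combine Proposition 3.1, Lemma 2.3 and (2.2), and apply Stirling's formula. ∎

**Remark 3.1.** The triangulations obtained by pulling or pushing the vertices one at a time number at most $2^{2^n}(2^n)!=e^{O(n2^n)}$. By Theorem 3.1, this is $R_n^{o(1)}$.

## 4. THE NUMBER OF ALL TRIANGULATIONS

For $x\in\mathbb Z^m$ put $\sigma_0(x)=0$ and $\sigma_i(x)=x_1+\dots+x_i$. The *move* $i$ decreases $\sigma_i$ by 1 and leaves the other partial sums unchanged. In other words, it subtracts 1 from $x_i$ and, if $i<m$, adds 1 to $x_{i+1}$.

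Let $M\subseteq\{1,\dots,m\}$, and let $\pi=(\pi_1,\dots,\pi_{|M|})$ be an ordering of $M$. Starting at $v^0$ and making the moves in this order, we obtain an affinely independent set $\tau=\{v^0,\dots,v^{|M|}\}$. If $d$ is a vector with $\sigma_i(d)=0$ for $i\notin M$, comparison of partial sums gives
$$d=\sum_{t=1}^{|M|}\sigma_{\pi_t}(d)\,(v^{t-1}-v^t).\tag{4.1}$$

**Lemma 4.1.** *Let $c_{ij}>0$ for $0\le i<j\le m$, let $k_{ij}$ be the minimum of $\sigma_j-\sigma_i$ on $\tau$, and put*
$$h=\sum_{i<j}c_{ij}(\sigma_j-\sigma_i)^2,\qquad\Psi_\tau=\sum_{i<j}c_{ij}\big((2k_{ij}+1)(\sigma_j-\sigma_i)-k_{ij}(k_{ij}+1)\big).$$
*Then $\Psi_\tau\le h$ on $\mathbb Z^m$. Among the integer points $x$ with $\sigma_i(x)=\sigma_i(v^0)$ for all $i\notin M$, equality holds exactly on $\tau$.*

*Proof.* We have
$$h-\Psi_\tau=\sum_{i<j}c_{ij}(\sigma_j-\sigma_i-k_{ij})(\sigma_j-\sigma_i-k_{ij}-1).$$
This is non-negative at integer points. It vanishes exactly when every $\sigma_j-\sigma_i$ equals $k_{ij}$ or $k_{ij}+1$.

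Put $\delta_i(x)=\sigma_i(v^0)-\sigma_i(x)$. On $\tau$, the vector $\delta$ runs through the incidence vectors of the initial segments of $\pi$. So each difference $\delta_i-\delta_j$ takes at most two values on $\tau$, and these are consecutive. Hence equality holds on $\tau$.

Conversely, suppose that equality holds at $x$ and that $\delta_i(x)=0$ for $i\notin M$. The pairs $(0,i)$ give $\delta_i(x)\in\{0,1\}$. The pairs inside $M$ give $\delta_i(x)\ge\delta_j(x)$ whenever $i$ precedes $j$ in $\pi$. So $x\in\tau$. ∎

**Theorem 4.1.** *For every $n\ge2$,*
$$\frac{6\,n!}{n^4}\le\log_2T_n\le n\cdot n!+n^2.$$

*Proof.* A triangulation has at most $n!$ simplices of dimension $n$. To describe it, first name one of them, in at most $2^{n(n+1)}$ ways. Then repeatedly take the first facet, in a fixed order, which belongs to exactly one listed simplex and is not on the boundary of the cube, and name the vertex opposite to it in the adjacent simplex. Each step has at most $2^n$ outcomes. This gives the upper bound.

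For the lower bound, put $m=n-1$ and identify the facet $F=\{x\in C_n\mid x_n=0\}$ with $C_m$. For each ordering $\pi$ of $M=\{1,\dots,m\}$, define $v^0\in C_m$ as follows: $v^0_1=1$, and for $i\ge2$ we have $v^0_i=1$ exactly when $i$ precedes $i-1$ in $\pi$. The resulting set $\tau$ lies in $C_m$, since coordinate $i$ is raised only by move $i-1$ and lowered only by move $i$. We obtain $m!$ different sets $\tau$.

Apply Lemma 4.1 with $c_{ij}=1/(j-i)$. Writing $\mathbf 1=(1,\dots,1)$, we find
$$\Psi_\tau(\mathbf 1)-\Psi_\tau(0)=\sum_{i<j}(2k_{ij}+1).$$
As $\sigma_j-\sigma_i$ is not constant on $\tau$, we have $0\le k_{ij}\le j-i-1$. So this sum takes at most $\binom n3+1\le n^3/6$ values. Some value $\theta$ is therefore taken by at least $6\,n!/n^4$ of the sets $\tau$.

Let $a=(0,1)$ and $a'=(\mathbf 1,1)$ in $C_m\times\{0,1\}$. Let $f_0$ be $-1$ at $a$ and $a'$, and $0$ elsewhere. The minorant $-x_n$ shows that $F\cup\{a,a'\}$ is a cell of $f_0$. Let $f_1=h$ on $F$, let $f_1(a')=\theta$, and let $f_1=0$ elsewhere.

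For each $\tau$ with value $\theta$, the function $\Psi_\tau(x_1,\dots,x_m)-\Psi_\tau(0)x_n$ and Lemma 2.2 a) show that $\tau\cup\{a,a'\}$ is a cell of $f=f_0+\varepsilon f_1$. This cell has $n+2$ points and spans $\mathbb R^n$. Its dependence is (4.1) with $d=a'-a$, for which $\sigma_i(d)=i$ $(1\le i\le m)$. These numbers are distinct and non-zero, so no coefficient vanishes, and the cell is a circuit.

The convex hull of such a circuit is an $n$-polytope whose proper faces are simplices. It has two triangulations with vertices in the circuit, and they agree on its boundary ([5], §2.4). Take any triangulation refining the subdivision of $f$. In each of our cells we may use either of the two triangulations, independently of the others. This proves the lower bound. ∎

**Corollary 4.1.** *We have $\ln\ln T_n=\ln n!+O(\ln n)$ and $R_n=T_n^{o(1)}$. In particular, almost all triangulations of the $n$-cube give a convex tight extension to no generic function.*

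*Proof.* Use Theorem 4.1, (2.2) and Lemma 2.1. ∎

## 5. SUPERMODULAR FUNCTIONS

Let $S_n$ be the least size of a family of triangulations such that every supermodular function has a convex tight extension on some member of the family. Then $S_n\le R_n$. By Lemma 2.1, $S_n$ is at least the number of different triangulations $\mathcal D(g)$ with $g$ generic and supermodular.

The function $|x|^2$ satisfies the supermodular inequality strictly for all incomparable $x,y$. So all functions close to it are supermodular.

**Remark 5.1.** On $C_3$, the function $|x|^2+(x_1+x_2)^2$ is also strictly supermodular in this sense. Its minorant $(3|x|-2)+(2x_1+2x_2-1)$ has the cell $\{100,010,101,011\}$, which is a circuit. By Lemma 2.3, $S_3\ge2$. This is the conjecture of Singer quoted in §1.

**Theorem 5.1.** *We have $\ln S_n=2^n\big(n\ln n+O(n\ln\ln n)\big)$. In particular, $S_n=R_n^{1-o(1)}$.*

*Proof.* The upper bound follows from (2.2). For the lower bound let $n$ be large. We construct a function close to $|x|^2$ to which Lemma 2.3 applies.

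*The apexes.* Put $r=\lceil2\log_2n\rceil$ and, in this proof, $s=\lceil6\log_2n\rceil$. Split the coordinates into an initial interval $W=\{1,\dots,w\}$, a set $P$ of size $\lceil n^{2/3}\rceil$, and $U=U_0\cup U_1\cup\dots\cup U_s$. Here $|U_0|=r$, and each other $U_i$ consists of two halves of size $r$. A transversal $Y$ contains one element of each of $U_1,\dots,U_s$.

An *instruction* is a quadruple of integers $(\ell,\alpha,\beta,\theta)$ with
$$|\ell-n/2|\le n^{3/5},\qquad1\le\alpha\le r+1,\qquad w-r\le\beta\le w,\qquad|\theta|\le n^5.$$
There are at most $n^6\le2^s$ instructions. Assign an instruction to each of the $2^s$ ways of choosing one half of every $U_i$ $(i\ge1)$, so that all instructions occur. Each transversal then has an instruction.

Given $\alpha$ and $\beta$, define $d\in\mathbb Z^n$ by
$$\sigma_i(d)=\min(i-\alpha+1,\beta-i)\quad(\alpha\le i<\beta),\qquad\sigma_i(d)=0\quad\text{otherwise}.\tag{5.1}$$
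The vector $d$ is supported on $I=\{\alpha,\dots,\beta\}$. It has $\lfloor|I|/2\rfloor$ entries $1$, the same number of entries $-1$, and no other non-zero entries.

For a transversal $Y$ with instruction $(\ell,\alpha,\beta,\theta)$, define two apexes
$$a_Y=\{i\mid d_i=-1\}\cup(U\setminus Y)\cup P',\qquad a'_Y=\{i\mid d_i=1\}\cup(U\setminus Y)\cup P',$$
where $P'\subseteq P$ is chosen so that both have size $\ell$. This is possible because the required size of $P'$ is $|P|/2+O(n^{3/5})$. Different transversals have different apexes.

Let $f_0$ be $-1$ at the apexes and $0$ elsewhere. Put $f_1(a_Y)=0$ and $f_1(a'_Y)=\theta$. At the other points let $f_1$ be the function $h$ of Lemma 4.1, with $m=n$ and all $c_{ij}=1$. Let
$$f=|x|^2+\varepsilon(f_0+\varepsilon'f_1),$$
where first $\varepsilon'>0$ and then $\varepsilon>0$ are chosen small. All functions close to $f$ are supermodular. Order $C_n$ by listing first the apexes, and then the other points by non-decreasing $\sum_i\sigma_i(x)$.

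*Typical points.* Call $v$ typical if it satisfies three conditions:

- $\big||v|-n/2\big|\le n^{3/5}$;
- no $r+1$ consecutive coordinates of $v$ in $W$ are equal;
- $v$ misses an element of $U_0$ and an element of each half of every other $U_i$.

The proportion of other points is at most $2/n$.

Fix a typical $v$ and put $\ell=|v|$. Let $\alpha$ be the first index in $W$ with $v_\alpha=1$, and let $\beta$ be the last index in $W$ with $v_\beta=0$. Put $M=\{\alpha,\dots,\beta-1\}$, so that $|M|=n-O(n^{2/3})$.

Call an ordering $\pi$ of $M$ *admissible* if, for $\alpha<i<\beta$, the move $i$ precedes the move $i-1$ exactly when $v_i=1$. For admissible $\pi$, the set $\tau$ obtained from $v^0=v$ lies in $C_n$. All its points have size $\ell$ and agree with $v$ outside $I$.

The conditions on $\pi$ orient a path on $M$, and no directed subpath has more than $r$ arcs. Divide $M$ into at most $r+1$ classes, according to the length of the longest directed subpath ending at each element. List the classes in increasing order, with an arbitrary order inside each class. Every such ordering is admissible, so there are at least
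$$|M|!\,(r+1)^{-|M|}\tag{5.2}$$
admissible orderings.

*The cells.* Fix an admissible $\pi$, and put $\theta=\Psi_\tau(d)-\Psi_\tau(0)$. This is an integer, and $|\theta|\le\binom{n+1}2(2n+1)n\le n^5$. Choose a transversal $Y$ disjoint from $v$ with instruction $(\ell,\alpha,\beta,\theta)$. Choose $y_0\in U_0\setminus v$, and put $Y^+=Y\cup\{y_0\}$.

The layer $\{x\mid|x|=\ell\}$ is a cell of $|x|^2$. An apex belonging to a transversal $Y'$ meets $Y^+$ in $1+|Y\setminus Y'|$ elements. So the minorant $-|x\cap Y^+|$ shows that
$$B=\{x\mid|x|=\ell,\ x\cap Y^+=\emptyset\}\cup\{a_Y,a_Y'\}$$
is a cell of the restriction of $f_0$ to the layer.

Consider the affine function
$$\Psi(x)=\Psi_\tau(x)-\sum_{i\notin I}\big(v_i(1-x_i)+(1-v_i)x_i\big)+c\,x_{y_0},$$
with $c$ chosen so that $\Psi(a_Y)=0$. Since $a'_Y-a_Y=d$ is supported on $I$, we have $\Psi(a_Y')=\theta$. At the other points of $B$ we have $x_{y_0}=0$, and Lemma 4.1 gives $\Psi\le f_1$ with equality exactly on $\tau$. By two applications of Lemma 2.2 a), the set $\tau\cup\{a_Y,a'_Y\}$ is a cell of $f$.

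The set $\tau\cup\{a_Y\}$ is affinely independent, because $x_{y_0}$ vanishes on $\tau$ but not at $a_Y$. So the cell has exactly one dependence, namely (4.1). By Lemma 2.2 b), its support $Z$ is a circuit and a cell of $f$. The coefficient of $v$ is $\sigma_{\pi_1}(d)>0$, so $v\in Z$. Every move lowers $\sum_i\sigma_i$, so $v$ is the last point of $Z$.

*The count.* By (4.1), the circuit $Z$ contains both ends of $\tau$. It omits an intermediate point $v^t$ exactly when $\sigma_{\pi_t}(d)=\sigma_{\pi_{t+1}}(d)$. By (5.1), each value $\sigma_i(d)$ occurs at most twice on $M$. Hence $Z$ determines $\pi$ up to exchanges within disjoint consecutive pairs, and at most $2^n$ orderings give the same $Z$.

Together with (5.2), this gives $\ln\mu(v)\ge n\ln n-O(n\ln\ln n)$ for every typical $v$. Lemma 2.3 completes the proof. ∎

## 6. AN APPLICATION TO THE HYPERDETERMINANT

For $n\ge2$, let $\operatorname{Det}_n$ be the hyperdeterminant of an array $(z_x)_{x\in C_n}$ of format $2\times\dots\times2$. It is the irreducible polynomial which vanishes whenever $\sum_xz_x\prod_it_i^{x_i}$ has a singular zero in $(\mathbb C\setminus\{0\})^n$.

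For a face $F$ of the cube, let $\Delta_F$ be the hyperdeterminant of the subarray indexed by the vertices of $F$. For a vertex this means the entry itself, and for an edge it means the constant 1. Write $N(\cdot)$ for the Newton polytope, and let $\Sigma_n=\operatorname{conv}\{\varphi_{\mathcal D}\}$ be the secondary polytope of the cube.

We use the following theorem of Gelfand, Kapranov and Zelevinsky ([6], Chapter 10, Theorems 1.2 and 1.4; see also [7]):
$$\Sigma_n=\sum_FN(\Delta_F),\tag{6.1}$$
where the Minkowski sum runs over all non-empty faces, including the cube itself.

**Theorem 6.1.** *Let $M_n$ be the number of monomials of $\operatorname{Det}_n$, and let $H_n$ be the number of vertices of its Newton polytope. For large $n$,*
$$\frac{n!}{2^n}\,n^{-3\log_2n-O(1)}\le H_n^{1/2^n}\le M_n^{1/2^n}\le\frac{2e\,(n+1)!}{2^n}.$$

*Proof.* By (6.1), the degree of $\operatorname{Det}_n$ is at most $(n+1)!$. So the upper bound follows as in (2.2). Clearly $H_n\le M_n$.

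Say that $g$ *selects* a vertex of a polytope if that vertex is the only minimizer of $\langle g,\cdot\rangle$ on the polytope. A function selects a vertex of a Minkowski sum exactly when it selects a vertex of each summand. By Lemma 2.1, a generic $g$ selects the vertex $\varphi_{\mathcal D(g)}$ of $\Sigma_n$, and hence selects a vertex of $N(\operatorname{Det}_n)$.

Take $f$ and $\mathcal Z$ from Proposition 3.1. Let $\mathcal N$ be an open convex neighbourhood of $f$ on which Lemma 2.2 c) holds for all $Z\in\mathcal Z$. It suffices to show that the functions in $\mathcal N$ given by Lemma 2.3 select different vertices of $N(\operatorname{Det}_n)$.

Suppose that two of them select the same vertex. The functions in $\mathcal N$ which select that vertex form an open convex set. For some $Z\in\mathcal Z$, this set meets both sides of the hyperplane $c_Z=0$. Different circuits have different hyperplanes, so the set contains a function $g$ with $c_Z(g)=0$ and $c_{Z'}(g)\ne0$ for every other circuit $Z'$.

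The circuit $Z$ has $n+2$ points, so it lies in no proper face of the cube. The restriction of $g$ to each proper face $F$ is therefore generic. By Lemma 2.1 and (6.1), applied to $F$, the function $g$ selects a vertex of $N(\Delta_F)$. It also selects a vertex of $N(\operatorname{Det}_n)$. Hence it selects a vertex of $\Sigma_n$, and all nearby functions select the same one.

However, arbitrarily close to $g$ there are generic functions with either sign of $c_Z$. By Lemma 2.2 c) they have different triangulations, and by Lemma 2.1 they select different vertices of $\Sigma_n$. This is a contradiction. ∎

**Remark 6.1.** We do not know whether the factor $e^{O(\ln^2n)}$ in Theorems 3.1 and 6.1 can be replaced by a polynomial factor. We have also not determined the exact order of $\ln T_n$, or the second term of $\ln S_n$.
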